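\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{\textbf{\large A short convergence proof for Bregman-Kaczmarz\\ with minimal error momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz and Winkler equipped the randomized Bregman-Kaczmarz method with two adaptive choices of heavy ball momentum, an exact and a relaxed one. They showed that both keep the linear rate of the basic method and gain an explicit extra term in every step. We give one short proof of both results, with the same assumptions and the same contraction factor. Moving the base point of a quadratic upper bound splits the relaxed step into a basic step and a correction, and the gain of the correction is read off from one entry of the inverse of a $2\times2$ matrix. The proof needs no projections, no orthogonalization and no angles. We also correct two slips in the original statements.
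\end{abstract}

\section{Introduction}

Let $\varphi\colon\RR^n\to\RR$ be $\sigma$-strongly convex and let $\hat x$ be the solution of
\begin{align}
\label{eqn:problem}
\min\varphi(x)\qquad\text{s.t. }\A x=b,
\end{align}
where $\A\in\RR^{m\times n}$, $b\neq0$ and the linear system is consistent. The Bregman-Kaczmarz method with momentum draws independent \emph{sketching matrices} $S_k$ with $m$ rows from a distribution $\mathcal D$. Starting from $x_{-1}^*=x_0^*=0$, it iterates
\begin{align}
x_k&=\nabla\varphi^*(x_k^*),\nonumber\\
x_{k+1}^*&=x_k^*-\alpha_k\A^TS_kS_k^T(\A x_k-b)+\beta_k(x_k^*-x_{k-1}^*).
\label{eqn:update}
\end{align}
The basic method (BK) has $\beta_k=0$. Lorenz and Winkler~\cite{LW23} proposed two other choices. With \emph{exact} minimal error momentum (BK-EM), $\beta_k$ minimizes the Bregman distance between the next iterate and $\hat x$. With \emph{relaxed} minimal error momentum (BK-REM), the pair $(\alpha_k,\beta_k)$ minimizes a quadratic upper bound of this distance. Their main results, \cite[Theorems~4.3 and~4.6]{LW23}, improve the one-step estimate of BK by explicit nonnegative terms.

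\subsection{Contribution and outline}

We prove both results in Theorem~\ref{thm:main}. A step of BK-EM is by definition a basic step followed by a correction. After a shift of the base point, the quadratic bound for BK-REM splits in the same way. At the new base point its slope along the sketched gradient is zero, so the minimal value of the correction consists of a single term. This term is the sum of the two gain terms in~\cite[Theorem~4.6]{LW23}.

The shift replaces the longest part of the original argument, namely the identity for iterated orthogonal projections~\cite[Lemma~4.5]{LW23} and the evaluation of its terms. The remaining parts become shorter too. Both step size rules are covered by one inequality, and the truncation argument in~\cite[Lemma~2.3]{LW23} reduces to one sentence. No lemma of~\cite{LW23} is used, and the descent inequality is proved rather than quoted.

Section~\ref{sec:prelim} contains the assumptions and the quadratic bound, Section~\ref{sec:basic} estimates the basic step, and Section~\ref{sec:momentum} adds momentum. Two expressions in~\cite{LW23} have to be corrected for the statements to be true; see Remark~\ref{rem:compare} and Example~\ref{ex:sharp}. All references to~\cite{LW23} are to the arXiv version of July 2023.

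\subsection{Related work}

The way we take expectations goes back to Strohmer and Vershynin~\cite{SV09}. Sch\"opfer and Lorenz~\cite{SL19} combined it with an error bound for the Bregman distance, and general sketches are due to Gower and Richt\'arik~\cite{GR15}. A recent treatment of Bregman-Kaczmarz methods without momentum is~\cite{LDY26}.

Apart from~\cite{LW23}, the closest works are those of Zeng, Han, Su and Xie. They introduced minimal error momentum in the Euclidean case and analyzed it as an orthogonal projection method~\cite{ZHSX23a}. Independently of~\cite{LW23}, they also derived the relaxed method for strongly convex $\varphi$, interpreted it geometrically and proved linear convergence~\cite{ZHSX23b}. A variant for noisy and corrupted data is studied in~\cite{ZZWZ26}.

The idea of measuring the gain from the end point of a basic step is not ours. It appears in~\cite{LW23,ZHSX23a,ZHSX23b}, and earlier, in the form of two successive projections, in subspace optimization with two search directions~\cite{SS09}; see also~\cite[Section~2.3]{WS16}. Our line for BK-EM is the argument of~\cite{LW23} in condensed form, and Lemma~\ref{lem:q}(i) is the standard descent inequality, obtained from the three-point identity of~\cite{CT93}. What we add is an arrangement of these elementary facts in which the relaxed method needs no geometric argument of its own.

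\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and the spectral norm, $\mathcal R(B)$ for the range of a matrix $B$, and $e_i$ for the unit vectors. We use the convention $0/0=0$.

\subsection{The sketching matrices}

The following two assumptions and Assumption~\ref{as:error} below are those of~\cite{LW23}.

\begin{as}
\label{as:pd}
For $S\sim\mathcal D$, the expectation $\EE[SS^T]$ exists and is positive definite.
\end{as}

\begin{as}
\label{as:M}
Almost surely $\A^TS\neq0$, and $M:=\EE\big[SS^T/\|\A^TS\|_2^2\big]$ exists.
\end{as}

They imply $\lambda_{\min}(M)>0$. Indeed, $M$ is positive semidefinite, and $v^TMv=0$ forces $S^Tv=0$ almost surely, hence $v^T\EE[SS^T]v=0$ and $v=0$.

\subsection{Convex analysis}

For $x^*\in\partial\varphi(x)$, strong convexity says that the Bregman distance satisfies
\begin{align}
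\label{eqn:strong}
D_\varphi^{x^*}(x,z):=\varphi(z)-\varphi(x)-\langle x^*,z-x\rangle\geq\frac\sigma2\|z-x\|_2^2.
\end{align}
The conjugate $\varphi^*(x^*)=\sup_x\big(\langle x^*,x\rangle-\varphi(x)\big)$ is finite and differentiable. The supremum is attained at $x=\nabla\varphi^*(x^*)$, the unique point with $x^*\in\partial\varphi(x)$, see~\cite{BC17}. With this $x$, we regard the error as a function of the dual variable,
\begin{align}
\label{eqn:F}
F(x^*):=D_\varphi^{x^*}(x,\hat x)=\varphi^*(x^*)-\langle x^*,\hat x\rangle+\varphi(\hat x).
\end{align}
In particular $F(0)=\varphi(\hat x)-\min\varphi$. The function $F$ is coercive, as one sees by testing the supremum with $\hat x+x^*/\|x^*\|_2$.

\begin{as}
\label{as:error}
There is $\gamma>0$ with $F(x^*)\leq\gamma\|\A\nabla\varphi^*(x^*)-b\|_2^2$ for all $x^*\in\mathcal R(\A^T)$.
\end{as}

All estimates will be expressed through the quadratic functions
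\begin{align*}
q_x(h):=\langle x-\hat x,h\rangle+\frac1{2\sigma}\|h\|_2^2,\qquad x,h\in\RR^n.
\end{align*}

\begin{lem}
\label{lem:q}
Let $x,h,h'\in\RR^n$.
\begin{enumerate}
\item[(i)] If $x=\nabla\varphi^*(x^*)$, then $F(x^*+h)\leq F(x^*)+q_x(h)$.
\item[(ii)] We have $q_x(h+h')=q_x(h)+q_{x+h/\sigma}(h')$.
\item[(iii)] Let $B$ have linearly independent columns and put $v=B^T(x-\hat x)$. Then $\min_cq_x(Bc)=-\frac\sigma2v^T(B^TB)^{-1}v$, attained at $c=-\sigma(B^TB)^{-1}v$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), put $z=\nabla\varphi^*(x^*+h)$. By~\eqref{eqn:strong},
\begin{align*}
F(x^*+h)-F(x^*)&=\langle h,z-\hat x\rangle-D_\varphi^{x^*}(x,z)\\
&\leq\langle h,z-\hat x\rangle-\tfrac\sigma2\|z-x\|_2^2
=q_x(h)-\tfrac\sigma2\|z-x-h/\sigma\|_2^2.
\end{align*}
For (ii), expand the square. For (iii), set the gradient of the convex function $q_x(Bc)=v^Tc+\frac1{2\sigma}c^TB^TBc$ to zero.
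\end{proof}

\section{The basic Bregman-Kaczmarz step}
\label{sec:basic}

For the iterates of~\eqref{eqn:update} we abbreviate
\begin{align*}
D_k=F(x_k^*),\quad r_k=S_k^T(\A x_k-b),\quad g_k=\A^TS_kr_k,\quad d_k^*=x_k^*-x_{k-1}^*.
\end{align*}
The parameters $\alpha_k,\beta_k$ are always measurable functions of $S_0,\dots,S_k$. Hence $x_k^*$ is independent of $S_k$, and by induction it lies in $\mathcal R(\A^T)$. Since $\A\hat x=b$,
\begin{align}
\label{eqn:rg}
\langle x_k-\hat x,g_k\rangle=\|r_k\|_2^2,\qquad\|g_k\|_2\leq\|\A^TS_k\|_2\|r_k\|_2.
\end{align}
In particular, $g_k=0$ if and only if $r_k=0$. The \emph{basic step} is $-\tau_kg_k$, with the non-adaptive or the adaptive step size
\begin{align}
\label{eqn:tau}
\tau_k=\frac{\sigma}{\|\A^TS_k\|_2^2}\qquad\text{or}\qquad\tau_k=\frac{\sigma\|r_k\|_2^2}{\|g_k\|_2^2}.
\end{align}
For $r_k\neq0$, the first value is at most the second by~\eqref{eqn:rg}. Bounding $\tau_k$ from above by the second and then from below by the first, we obtain
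\begin{align}
\label{eqn:basic}
q_{x_k}(-\tau_kg_k)=-\tau_k\|r_k\|_2^2+\frac{\tau_k^2}{2\sigma}\|g_k\|_2^2
\leq-\frac{\tau_k}2\|r_k\|_2^2\leq-\frac{\sigma\|r_k\|_2^2}{2\|\A^TS_k\|_2^2}.
\end{align}
For $r_k=0$ all these terms vanish. The next lemma applies to any choice of parameters that does at least as well as the quadratic bound for the basic step.

\begin{lem}
\label{lem:rate}
Let Assumptions~\ref{as:pd}--\ref{as:error} hold. Then $\rho:=1-\frac{\sigma\lambda_{\min}(M)}{2\gamma}\in[0,1)$. If the iterates of~\eqref{eqn:update}, started from any $x_{-1}^*=x_0^*\in\mathcal R(\A^T)$, satisfy
\begin{align}
\label{eqn:compare}
D_{k+1}\leq D_k+q_{x_k}(-\tau_kg_k)-\frac\sigma2G_k
\end{align}
for all $k$, with random variables $G_k\geq0$, then
\begin{align*}
\EE[D_{k+1}]\leq\rho\,\EE[D_k]-\frac\sigma2\EE[G_k]\qquad\text{and}\qquad
\EE[\|x_k-\hat x\|_2^2]\leq\frac{2D_0}\sigma\rho^k.
\end{align*}
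\end{lem}

\begin{proof}
By~\eqref{eqn:basic} and~\eqref{eqn:compare} we have $0\leq D_{k+1}\leq D_k\leq D_0$, and all terms in~\eqref{eqn:compare} are bounded. From~\eqref{eqn:basic}, independence and Assumption~\ref{as:error} we get
\begin{align*}
\EE\big[q_{x_k}(-\tau_kg_k)\mid S_0,\dots,S_{k-1}\big]
\leq-\frac\sigma2\langle\A x_k-b,M(\A x_k-b)\rangle\leq(\rho-1)D_k,
\end{align*}
which gives the first estimate. By Lemma~\ref{lem:q}(i), the basic step satisfies~\eqref{eqn:compare} with $G_k=0$. Taking it from a point with $D_0>0$, which exists by coercivity, yields $0\leq\EE[D_1]\leq\rho D_0$. Thus $\rho\geq0$, and $\rho<1$ since $\lambda_{\min}(M)>0$. Induction gives $\EE[D_k]\leq\rho^kD_0$, and~\eqref{eqn:strong} gives the second estimate.
\end{proof}

With $G_k=0$, this is the convergence result for BK in~\cite[Theorem~3.2]{LW23}.

\section{Adaptive Heavy Ball momentum}
\label{sec:momentum}

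We recall the two methods from~\cite[Algorithms~2 and~3]{LW23}. Both use the number $s_k=\langle d_k^*,\hat x\rangle$. It is available without knowledge of $\hat x$, because $s_0=0$ and~\eqref{eqn:update} gives $s_{k+1}=\beta_ks_k-\alpha_k\langle r_k,S_k^Tb\rangle$.

\subsection{Exact steps}

BK-EM takes $\alpha_k=\tau_k$, with either rule in~\eqref{eqn:tau}. Put
\begin{align*}
y_k^*=x_k^*-\tau_kg_k,\qquad y_k=\nabla\varphi^*(y_k^*).
\end{align*}
The method sets $\beta_k=0$ if $d_k^*=0$, and otherwise
\begin{align*}
\beta_k\in\argmin_{\beta\in\RR}\ \varphi^*(y_k^*+\beta d_k^*)-\beta s_k.
\end{align*}
By~\eqref{eqn:F}, this means that $\beta_k$ minimizes $F(y_k^*+\beta d_k^*)$. A minimizer exists since $F$ is coercive.

\subsection{Relaxed steps}

For BK-REM, let $\tau_k$ be the adaptive step size in~\eqref{eqn:tau} and put
\begin{align*}
\tilde y_k=x_k-\frac{\tau_k}\sigma g_k,\qquad
\Delta_k=\|g_k\|_2^2\|d_k^*\|_2^2-\langle g_k,d_k^*\rangle^2.
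\end{align*}
If $\Delta_k=0$, the method takes $\alpha_k=\tau_k$ and $\beta_k=0$. Otherwise the $n\times2$ matrix $B_k=\begin{pmatrix}-g_k&d_k^*\end{pmatrix}$ has independent columns, with
\begin{align}
\label{eqn:gram}
(B_k^TB_k)^{-1}=\frac1{\Delta_k}
\begin{pmatrix}\|d_k^*\|_2^2&\langle g_k,d_k^*\rangle\\ \langle g_k,d_k^*\rangle&\|g_k\|_2^2\end{pmatrix},
\end{align}
and the method takes
\begin{align*}
\begin{pmatrix}\alpha_k\\ \beta_k\end{pmatrix}
=\sigma(B_k^TB_k)^{-1}\begin{pmatrix}\|r_k\|_2^2\\ s_k-\langle x_k,d_k^*\rangle\end{pmatrix}.
\end{align*}
The last vector equals $-B_k^T(x_k-\hat x)$ by~\eqref{eqn:rg}. So by Lemma~\ref{lem:q}(iii), $c=(\alpha_k,\beta_k)^T$ minimizes $q_{x_k}(B_kc)$.

\subsection{Convergence}

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{as:pd}--\ref{as:error} hold. For BK-EM put
\begin{align}
\label{eqn:G_EM}
G_k=\frac{\langle y_k-\hat x,d_k^*\rangle^2}{\|d_k^*\|_2^2}.
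\end{align}
For BK-REM put $G_k=0$ if $\Delta_k=0$, and otherwise
\begin{align}
\label{eqn:G_REM}
G_k=\frac{\langle\tilde y_k-\hat x,d_k^*\rangle^2}{\|d_k^*\|_2^2}
+\frac{\langle\tilde y_k-\hat x,d_k^*\rangle^2\langle g_k,d_k^*\rangle^2}{\|d_k^*\|_2^2\,\Delta_k}.
\end{align}
Then the iterates of either method satisfy
\begin{align}
\label{eqn:main}
\EE\big[D_\varphi^{x_{k+1}^*}(x_{k+1},\hat x)\big]
\leq\Big(1-\frac{\sigma\lambda_{\min}(M)}{2\gamma}\Big)\EE\big[D_\varphi^{x_k^*}(x_k,\hat x)\big]-\frac\sigma2\EE[G_k],
\end{align}
and they converge to $\hat x$ in $\mathcal L_2$ with the linear rate
\begin{align}
\label{eqn:L2}
\EE[\|x_k-\hat x\|_2^2]\leq\frac{2(\varphi(\hat x)-\min\varphi)}\sigma\Big(1-\frac{\sigma\lambda_{\min}(M)}{2\gamma}\Big)^k.
\end{align}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:rate} it suffices to check~\eqref{eqn:compare}. If $d_k^*=0$ in BK-EM or $\Delta_k=0$ in BK-REM, the method takes the basic step and $G_k=0$, so~\eqref{eqn:compare} is Lemma~\ref{lem:q}(i). We exclude these cases.

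For BK-EM, two applications of Lemma~\ref{lem:q}(i) give
\begin{align*}
D_{k+1}=\min_\beta F(y_k^*+\beta d_k^*)\leq D_k+q_{x_k}(-\tau_kg_k)+\min_\beta q_{y_k}(\beta d_k^*),
\end{align*}
and the last minimum is $-\frac\sigma2G_k$ by Lemma~\ref{lem:q}(iii).

For BK-REM, the space $\mathcal R(B_k)$ is invariant under the shift by $-\tau_kg_k$. Hence Lemma~\ref{lem:q}(i) and~(ii) give
\begin{align}
\label{eqn:shift}
D_{k+1}\leq D_k+\min_cq_{x_k}(B_kc)=D_k+q_{x_k}(-\tau_kg_k)+\min_cq_{\tilde y_k}(B_kc).
\end{align}
By~\eqref{eqn:rg} and the choice of $\tau_k$ we have $\langle\tilde y_k-\hat x,g_k\rangle=0$, so the first entry of $B_k^T(\tilde y_k-\hat x)$ vanishes. In Lemma~\ref{lem:q}(iii), only the lower right entry of~\eqref{eqn:gram} contributes, and
\begin{align*}
\min_cq_{\tilde y_k}(B_kc)=-\frac\sigma2\,\frac{\|g_k\|_2^2}{\Delta_k}\,\langle\tilde y_k-\hat x,d_k^*\rangle^2.
\end{align*}
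This equals $-\frac\sigma2G_k$, because $\|g_k\|_2^2=(\Delta_k+\langle g_k,d_k^*\rangle^2)/\|d_k^*\|_2^2$.
\end{proof}

\begin{rem}[Comparison with the original statements]
\label{rem:compare}
Theorem~\ref{thm:main} is \cite[Theorems~4.3 and~4.6]{LW23} with two corrections.
\begin{enumerate}
\item[(i)] In~\cite[Theorem~4.6]{LW23}, the terms~\eqref{eqn:G_REM} are printed with $\tilde y_k$ in place of $\tilde y_k-\hat x$. The proof there starts from the vector $\tilde y_k-\hat x$ and drops $\hat x$ along the way. Example~\ref{ex:sharp} shows that the printed version is false.
\item[(ii)] The constant in~\eqref{eqn:L2} is printed as $2\varphi(\hat x)/\sigma$. This follows from~\eqref{eqn:L2} whenever $\varphi\geq0$, as for $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$. It cannot hold in general, since subtracting a constant from $\varphi$ leaves the iterates unchanged and can make $\varphi(\hat x)$ negative.
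\end{enumerate}
We have also made two implicit conventions explicit. The step sizes~\eqref{eqn:tau} are needed for both assertions of~\cite[Theorem~4.3]{LW23}, and the proof there uses them for both. Moreover, the expression~\eqref{eqn:G_REM} is left undefined in~\cite{LW23} when $\Delta_k=0$. In that case the method uses no momentum and we count no gain.
\end{rem}

\begin{ex}[Single row sketching]
\label{ex:sharp}
Let $\varphi(x)=\frac12\|x\|_2^2$ on $\RR^2$, let $\A$ be the identity and $b=\hat x=(1,1)^T$, and draw $S_k=e_{i_k}$ uniformly. Then $\sigma=1$ and $\gamma=\lambda_{\min}(M)=\rho=\frac12$. BK-REM gives $x_1=d_1^*=e_{i_0}$ and $D_1=\frac12$. If $i_1=i_0$, then $x_2=x_1$. If $i_1\neq i_0$, then $x_2=\tilde y_1=\hat x$. Hence
\begin{align*}
\EE[D_2]=\tfrac14=\rho\,\EE[D_1],
\end{align*}
so~\eqref{eqn:main} holds with equality for $k=1$, with $G_1=0$. On the other hand, $\langle\tilde y_1,d_1^*\rangle^2/\|d_1^*\|_2^2=1$ on the event $i_1\neq i_0$. The estimate with $\tilde y_k$ in place of $\tilde y_k-\hat x$ would therefore give $\frac14\leq0$.
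\end{ex}

\begin{rem}[Other search spaces]
Estimate~\eqref{eqn:shift} remains true if one minimizes $F(x_k^*+B_kc)$ exactly, so the gain~\eqref{eqn:G_REM} also holds for exact minimization over both parameters. It also remains true for minimization over any space $\mathcal R(B_k)\subset\mathcal R(\A^T)$ that contains $g_k$, with the gain given by Lemma~\ref{lem:q}(iii) at $\tilde y_k$. This covers several stored directions. It also covers the variant of BK-REM that still minimizes over $\beta$ when $g_k=0\neq d_k^*$, which then gains the first term of~\eqref{eqn:G_REM} with $\tilde y_k=x_k$.
\end{rem}

\end{document}
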